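# A viscosity Tseng method with Cesàro feedback for pseudocontractive viscosity mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arfat, Kumam, Khan and Ngiamsunthorn gave an inertial Tseng method that converges strongly to the fixed point of $P_\Gamma\circ h$. Here $\Gamma$ is the common solution set of a monotone inclusion and finitely many demimetric fixed point problems, and $h$ is a contraction. We let $h$ be any continuous pseudocontraction that is bounded on bounded sets, under either a bounded constraint or a growth condition. We also feed a running mean of the iterates back into the scheme. Without an error bound or paramonotonicity, the distance from the iterates to $Fix(P_\Gamma\circ h)$ then tends to zero whenever $Id-h$ has property $(S_+)$ on that set, and hence always in finite dimensions. In dimension at least three, we characterize the mappings $h$ in this class for which some deterministic method converges strongly on all problems with a given bounded constraint. With a vanishing Tikhonov term, the proposed method converges strongly for all such $h$. For some nonexpansive $h$, already in $\mathbb R^3$, no deterministic method does.

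## 1. Introduction and preliminaries

Throughout, $\mathcal H$ is a real Hilbert space, $A:\mathcal H\to2^{\mathcal H}$ is maximal monotone, and $B:\mathcal H\to\mathcal H$ is monotone and Lipschitz. We look for solutions of

$$0\in Ax+Bx \tag{1.1}$$

that are also fixed by given operators $S_1,\dots,S_N$. Tseng's method [21] converges weakly to a solution of (1.1). Gibali and Thong [8] obtained strongly convergent versions with self-adaptive step sizes.

An operator $S:\mathcal H\to\mathcal H$ with $Fix(S)\neq\emptyset$ is *$\eta$-demimetric* [20], where $\eta<1$, if

$$\langle x-p,x-Sx\rangle\ge\tfrac{1-\eta}{2}\|x-Sx\|^2\qquad(x\in\mathcal H,\ p\in Fix(S)).$$

The operator $Id-S$ is *demiclosed at the origin* if $x_k\rightharpoonup x$ and $x_k-Sx_k\to0$ imply $x=Sx$. A mapping $h$ is a *pseudocontraction* if $F=Id-h$ is monotone. Every nonexpansive mapping is a pseudocontraction.

Our starting point is the following result.

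**Theorem 1.1** ([1, Theorem 3.2]). *Let the $S_i$ be $\eta$-demimetric with $Id-S_i$ demiclosed at the origin, let $\Gamma=(A+B)^{-1}(0)\cap\bigcap_iFix(S_i)\ne\emptyset$, and let $h$ be a contraction. Under the control conditions of [1], the scheme (3.1) below with $C=\mathcal H$, $\kappa=0$ and $\varepsilon_n=0$ converges strongly to the fixed point of $P_\Gamma\circ h$.*

The equation $x=P_\Gamma h(x)$ is the variational inequality

$$x\in\Gamma,\qquad\langle Fx,q-x\rangle\ge0\quad\text{for all }q\in\Gamma. \tag{1.2}$$

Thus $h$ decides which point of $\Gamma$ is selected. The contraction hypothesis, which goes back to Moudafi [14], makes $F$ strongly monotone. It excludes selection by a general convex function or by a general monotone game.

The hypothesis has been relaxed in several ways. Suzuki [19] allowed Meir–Keeler contractions, and Yamada [23] allowed Lipschitz strongly monotone $F$. Yamada and Ogura [24] treated paramonotone $F$ over bounded fixed point sets in finite dimensions.

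Nonexpansive $h$ leads to the hierarchical problems of Moudafi and Maingé [15], for which Xu [22] combined regularization with a Hölder error bound. Penalty methods [2, 4] admit monotone $F$, under a summability condition that ties the parameters to the geometry of the constraint. Without such conditions, the results of [11, 18] for merely monotone $F$ concern averaged iterates in finite dimensions. Recent strong convergence theorems use a constraint qualification [17] or exactly feasible points [7]. On the negative side, Zhang et al. [27] showed that zero-respecting first-order methods cannot guarantee a prescribed accuracy in convex simple bilevel problems within a fixed budget. That result does not rule out convergence in the limit.

We determine how far the contraction hypothesis can be weakened among continuous pseudocontractions that are bounded on bounded sets. Theorem 3.2 contains Theorem 1.1 and treats the iterates themselves for merely monotone $F$. Theorem 3.3 shows that, for bounded constraints and $\dim\mathcal H\ge3$, no deterministic method handles a larger class of such mappings. To our knowledge, both results are new.

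Several ingredients are borrowed. Coupling an iterate to its running average is a known way to damp rotation; see Malitsky [13] and You and Mallada [25]. Vanishing Tikhonov terms are classical [6]. Steps 4–6 below adapt an idea of Maingé [12] to blocks of indices. The lower bound uses a resisting oracle [16] and a switching argument in the spirit of Gold [9].

Section 2 collects the known facts that we use. Section 3 contains the two main theorems, Section 4 gives applications, and Section 5 gives examples.

## 2. Preliminaries

We write $J^A_\mu=(Id+\mu A)^{-1}$ and $t_+=\max\{t,0\}$. The metric projection onto $K$ is $P_K$, and $\mathbb B$ is the closed unit ball. For a continuous convex function $f$, the point $\operatorname{prox}_f q$ is the minimizer of $f+\frac12\|\cdot-q\|^2$.

**Definition 2.1.** An operator $F$ has *property $(S_+)$ at $y$* if

$$x_k\rightharpoonup y\ \text{ and }\ \limsup_k\langle Fx_k,x_k-y\rangle\le0\quad\Longrightarrow\quad x_k\to y.$$

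This is the pointwise form of Browder's condition [5]. It always holds in finite dimensions.

**Definition 2.2.** A pseudocontraction $h=Id-F$ is *admissible* if the following hold at every $y$ with $h(y)\neq y$:

- (V1) there is no $x\ne y$ with $\langle Fy,x-y\rangle=\langle Fx,x-y\rangle=0$;
- (V2) $F$ has property $(S_+)$ at $y$.

**Lemma 2.1** ([3]). *A continuous monotone operator on $\mathcal H$ is maximal monotone, and so is its sum with a maximal monotone operator. A maximal monotone operator has a closed convex zero set and a sequentially weak-strong closed graph. The mapping $\operatorname{prox}_f$ is firmly nonexpansive, $Fix(\operatorname{prox}_f)=\operatorname{argmin}f$, and $Id-\operatorname{prox}_f$ is demiclosed at the origin.*

**Lemma 2.2** ([20]). *The fixed point set of a demimetric operator is closed and convex.*

**Lemma 2.3** ([10, Chapter III]). *Let $F$ be continuous and monotone, and let $\Gamma$ be nonempty, closed and convex. A point $x\in\Gamma$ solves (1.2) if and only if $\langle Fq,x-q\rangle\le0$ for all $q\in\Gamma$. The solution set is closed and convex. It is nonempty if $\Gamma$ is bounded, or if for some $p\in\Gamma$ one has $\langle Fx,x-p\rangle/\|x-p\|\to\infty$ as $\|x\|\to\infty$.*

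## 3. Main results

We work under the following assumptions.

- **(A1)** $A$ is maximal monotone and $B$ is monotone and $\rho$-Lipschitz. Each $S_i$ is $\eta$-demimetric, with $Id-S_i$ demiclosed at the origin. The set $C$ is closed and convex, and $\Gamma=C\cap(A+B)^{-1}(0)\cap\bigcap_{i=1}^NFix(S_i)$ is nonempty.
- **(A2)** $h:\mathcal H\to\mathcal H$ is a continuous pseudocontraction that is bounded on bounded sets.
- **(A3)** Either $C$ is bounded, or
$$\limsup_{\|x\|\to\infty}\frac{\|h(x)\|}{\|x\|}<\infty\quad\text{and}\quad\limsup_{\|x\|\to\infty}\frac{\langle h(x),x\rangle}{\|x\|^2}<1.$$

Put $F=Id-h$, $\Omega=Fix(P_\Gamma\circ h)$ and

$$R(x)=\operatorname{dist}(x,C)+\|x-J_1^A(x-Bx)\|+\sum_{i=1}^N\|x-S_ix\|.$$

We say that a *Hölder error bound* holds if, on each bounded set, $\operatorname{dist}(x,\Gamma)\le LR(x)^\theta$ for some $L>0$ and $\theta\in(0,1]$. This is used only in one alternative of part (ii) below.

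**Theorem 3.2.** *Assume (A1)–(A3). Let $\kappa=1$; if $h$ is nonexpansive, $\kappa=0$ is also allowed. Given $x_0,m_1\in\mathcal H$, $x_1\in C$, $\mu_1>0$ and $\sigma\in(0,1)$, define*

$$\begin{cases}
u_n=x_n+\xi_n(x_n-x_{n-1}),\\
v_n=J^A_{\mu_n}(u_n-\mu_nBu_n),\\
w_n=v_n-\mu_n(Bv_n-Bu_n),\\
y_n=\frac1N\sum_{i=1}^N\big((1-\gamma_n)w_n+\gamma_nS_iw_n\big),\\
x_{n+1}=P_C\big[\alpha_n\big(h(x_n)+\kappa(m_n-x_n)-\varepsilon_nx_n\big)+(1-\alpha_n-\beta_n)x_n+\beta_ny_n\big],\\
m_{n+1}=(1-\alpha_n)m_n+\alpha_nx_n.
\end{cases}\tag{3.1}$$

*Here $\mu_{n+1}=\min\{\mu_n,\sigma\|u_n-v_n\|/\|Bu_n-Bv_n\|\}$ if $Bu_n\ne Bv_n$, and $\mu_{n+1}=\mu_n$ otherwise. Suppose that $\xi_n,\varepsilon_n\ge0$, that $\alpha_n,\beta_n\in(0,1]$, and that*

- (C1) $\sum_n\xi_n\|x_n-x_{n-1}\|<\infty$;
- (C2) $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, $\varepsilon_n\to0$, $\liminf\beta_n>0$, *and* $0<\liminf\gamma_n\le\limsup\gamma_n<1-\eta$.

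*For parts (ii) and (iii), suppose also that*

- (C3) $\varepsilon_n>0$, $\sum_n\alpha_n\varepsilon_n=\infty$, *and* $\alpha_n^s/\varepsilon_n\to0$ *for every* $s>0$.

*Then $\Omega$ is nonempty, bounded, closed and convex. With $\bar x=P_\Omega0$, the following hold.*

*(i) If $F$ has property $(S_+)$ at each point of $\Omega$, then $\operatorname{dist}(x_n,\Omega)\to0$. If moreover $\Omega$ is a singleton, then $x_n\to\bar x$.*

*(ii) If $h(\bar x)=\bar x$, or if a Hölder error bound holds, then $x_n\to\bar x$.*

*(iii) If $h$ is admissible, then $x_n\to\bar x$.*

**Remark 3.1.** One may take $\alpha_n=1/n$ and $\varepsilon_n=1/\log(n+2)$. Then $m_{n+1}$ is the Cesàro mean of $x_1,\dots,x_n$.

If $h$ is a contraction, then (A2) and (A3) hold, $\Omega$ is a singleton, and $F$ has property $(S_+)$ everywhere. So part (i) with $C=\mathcal H$, $\kappa=0$ and $\varepsilon_n=0$ gives Theorem 1.1. The range of $\gamma_n$, left unstated in [1, Theorem 3.2], is made explicit in (C2).

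The proof rests on two lemmas about the first four lines of (3.1). They are standard in substance; compare [8]. Set

$$e_n=\|u_n-x_n\|,\qquad\tilde x_n=(1-\beta_n)x_n+\beta_ny_n,$$

$$d_n=e_n^2+\|u_n-v_n\|^2+\sum_{i=1}^N\|w_n-S_iw_n\|^2.$$

**Lemma 3.4.** *There are $c,K>0$ such that, for all large $n$ and all $p\in\Gamma$,*

$$\|\tilde x_n-p\|^2\le(\|x_n-p\|+e_n)^2-2c(d_n-e_n^2),\tag{3.2}$$

$$\|\tilde x_n-x_n\|+\|w_n-x_n\|+R(w_n)\le K\sqrt{d_n}.\tag{3.3}$$

*Proof.* The sequence $(\mu_n)$ is nonincreasing and bounded below by $\min\{\mu_1,\sigma/\rho\}$, so $\mu_n/\mu_{n+1}\to1$. With $\tau=(1+\sigma)/2$, the step size rule therefore gives $\|w_n-v_n\|\le\tau\|u_n-v_n\|$ for large $n$. Moreover,

$$g_n:=(u_n-w_n)/\mu_n\in(A+B)v_n,\qquad\|g_n\|=O(\sqrt{d_n}).\tag{3.4}$$

Monotonicity gives $\langle u_n-w_n,v_n-p\rangle\ge0$. Hence

$$\begin{aligned}\|w_n-p\|^2&=\|u_n-p\|^2-\|u_n-v_n\|^2+\|w_n-v_n\|^2-2\langle u_n-w_n,v_n-p\rangle\\&\le\|u_n-p\|^2-(1-\tau^2)\|u_n-v_n\|^2.\end{aligned}$$

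The demimetric inequality and the convexity of $\|\cdot\|^2$ give

$$\|y_n-p\|^2\le\|w_n-p\|^2-\frac{\gamma_n(1-\eta-\gamma_n)}N\sum_i\|w_n-S_iw_n\|^2.$$

Using convexity once more, together with (C2), we obtain (3.2).

The first two terms in (3.3) are $O(\sqrt{d_n})$ by the triangle inequality. So is $\operatorname{dist}(w_n,C)$, because $x_n\in C$. The function $x\mapsto\|x-J_1^A(x-Bx)\|$ is Lipschitz. Its value at $v_n$ is at most $\|g_n\|$, since $v_n=J_1^A(v_n-Bv_n+g_n)$. This proves (3.3). ∎

**Lemma 3.5.** *If $n_j\to\infty$, $d_{n_j}\to0$ and $x_{n_j}\rightharpoonup x^*$, then $x^*\in\Gamma$.*

*Proof.* Both $v_{n_j}$ and $w_{n_j}$ converge weakly to $x^*$. By (3.4) and Lemma 2.1, $0\in(A+B)x^*$. Demiclosedness gives $S_ix^*=x^*$ for each $i$, and $C$ is weakly closed. ∎

*Proof of Theorem 3.2.* The set $\Gamma$ is closed and convex by Lemmas 2.1 and 2.2. For $p\in\Gamma$ put

$$E_n(p)=\|x_n-p\|^2+\kappa\|m_n-p\|^2.$$

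All estimates below are for large $n$, and constants may depend on $p$.

**Step 1. An energy inequality.** We have $x_{n+1}=P_C(\tilde x_n-\alpha_nG_n)$, where

$$G_n=Fx_n+\kappa(x_n-m_n)+\varepsilon_nx_n.$$

By (A2) and (A3), $\|G_n\|^2=O(1+E_n(p))$. From (3.3),

$$\|x_{n+1}-p\|^2\le\|\tilde x_n-p\|^2-2\alpha_n\langle G_n,x_n-p\rangle+2K\alpha_n\|G_n\|\sqrt{d_n}+\alpha_n^2\|G_n\|^2.$$

The third term on the right is at most $cd_n+K^2\alpha_n^2\|G_n\|^2/c$. Also,

$$\|m_{n+1}-p\|^2=\|m_n-p\|^2+2\alpha_n\langle x_n-m_n,m_n-p\rangle+\alpha_n^2\|x_n-m_n\|^2.$$

Adding $\kappa$ times this identity and using (3.2), we get

$$\begin{aligned}E_{n+1}(p)\le{}&E_n(p)-cd_n+K_1(\alpha_n^2+e_n)(1+E_n(p))\\&-2\alpha_n\big[\langle Fx_n,x_n-p\rangle+\kappa\|x_n-m_n\|^2+\varepsilon_n\langle x_n,x_n-p\rangle\big].\end{aligned}\tag{3.5}$$

**Step 2. Boundedness.** If $C$ is bounded, then so are $(x_n)$ and $(m_n)$, and the assertions about $\Omega$ follow from Lemma 2.3.

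Otherwise, (A2) and (A3) give $\lambda,K_2>0$ such that

$$\langle Fx,x-p\rangle\ge\lambda\|x-p\|^2-K_2\qquad(x\in\mathcal H).$$

Lemma 2.3 applies again, and $\Omega$ is bounded because $\langle Fx,x-p\rangle\le0$ on $\Omega$. Note that

$$\langle x,x-p\rangle\ge-\tfrac14\|p\|^2,\qquad E_n(p)\le3\|x_n-p\|^2+2\kappa\|x_n-m_n\|^2.$$

Since $\alpha_n\to0$, (3.5) yields $\lambda'>0$ and $K_3\ge1$ with

$$E_{n+1}(p)\le(1-\lambda'\alpha_n)E_n(p)+\lambda'\alpha_nK_3+K_1e_n(1+E_n(p)).$$

Thus $\max\{E_{n+1}(p),K_3\}\le(1+2K_1e_n)\max\{E_n(p),K_3\}$. By (C1), $(x_n)$ is bounded, and hence so is $(m_n)$.

In both cases, the error term in (3.5) is at most $M(\alpha_n^2+e_n)$ for some $M=M(p)$.

**Step 3. The error caused by infeasibility.** For $p\in\Omega$ define

$$\phi_n(p)=d_n+\kappa\|x_n-m_n\|^2+\langle Fx_n-Fp,x_n-p\rangle+\langle Fp,x_n-p\rangle_+,$$

$$\delta_n(p)=\Big(2\langle Fp,p-x_n\rangle_+-\frac{cd_n}{2\alpha_n}\Big)_++M\alpha_n.$$

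All four terms of $\phi_n(p)$ are nonnegative. Once $\alpha_n\le c/4$, (3.5) implies

$$E_{n+1}(p)\le E_n(p)-2\alpha_n\phi_n(p)-2\alpha_n\varepsilon_n\langle x_n,x_n-p\rangle+\alpha_n\delta_n(p)+Me_n.\tag{3.6}$$

Since $(x_n)$ is bounded,

$$d_n=O(\alpha_n)\quad\text{along the indices with }\delta_n(p)>M\alpha_n.\tag{3.7}$$

By Lemma 3.5, every weak cluster point of $(x_n)$ along these indices lies in $\Gamma$. As $p$ solves (1.2), it follows that $\langle Fp,p-x_n\rangle_+\to0$ along them. Therefore $\delta_n(p)\to0$.

Summing (3.6), we obtain for each $p\in\Omega$

$$E_l(p)+2\sum_{n=k}^{l-1}\alpha_n\phi_n(p)\le E_k(p)+o(1)\quad(k\to\infty),\tag{3.8}$$

uniformly over $l\ge k$ with $\sum_{n=k}^{l-1}\alpha_n\le4$.

**Step 4. Blocks on which the energy stalls.** A *block* is an integer interval $[k,l)$ with $3\le\sum_{n=k}^{l-1}\alpha_n\le4$. We say that blocks $I_j=[k_j,l_j)$ with $k_j\to\infty$ *stall at* $p\in\Omega$ if

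$$\limsup_j\big(E_{k_j}(p)-E_{l_j}(p)\big)\le0.$$

In that case (3.8) gives

$$\sum_{n\in I_j}\alpha_n\phi_n(p)\to0,\qquad\max_{k,l\in I_j}|E_k(p)-E_l(p)|\to0.\tag{3.9}$$

*Claim. Suppose that the blocks stall at $p$, and that $n_j\in I_j$ satisfy $\phi_{n_j}(p)\to0$ and $x_{n_j}\rightharpoonup x^*$. Then $x^*\in\Omega$. If $F$ has property $(S_+)$ at $x^*$, then also $E_{l_j}(x^*)\to0$.*

By Lemma 3.5, $x^*\in\Gamma$. We distinguish two cases.

*Case A: $\kappa=1$.* By (3.9) and the Cauchy–Schwarz inequality,

$$\sum_{n\in I_j}\|m_{n+1}-m_n\|=\sum_{n\in I_j}\alpha_n\|x_n-m_n\|\to0.\tag{3.10}$$

Take the shortest initial part and the shortest final part of $I_j$ on which the $\alpha_n$ sum to at least $1$. Let $k_j'$ and $l_j'$ minimize $\phi_n(p)$ on these two parts, and put $I_j'=[k_j',l_j')$. Then $\phi_{k_j'}(p)\to0$ and $\phi_{l_j'}(p)\to0$. For large $j$ we also have $T_j:=\sum_{n\in I_j'}\alpha_n\in[\frac12,4]$.

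With (3.10), this gives $m_{k_j'}-m_{l_j'}\to0$ and $x_{k_j'}-x_{l_j'}\to0$. Since $m_{n_j}\rightharpoonup x^*$, it also gives

$$\hat x_j:=\frac1{T_j}\sum_{n\in I_j'}\alpha_nx_n\rightharpoonup x^*.$$

Fix $q\in\Gamma$. The difference $E_n(q)-E_n(p)$ equals $2\langle x_n+m_n,p-q\rangle$ plus a constant. So (3.9) implies $E_{k_j'}(q)-E_{l_j'}(q)\to0$. Summing (3.5) over $I_j'$, with $q$ in place of $p$, gives

$$\limsup_j\sum_{n\in I_j'}\alpha_n\langle Fx_n,x_n-q\rangle\le0.\tag{3.11}$$

By monotonicity, the sum is at least $T_j\langle Fq,\hat x_j-q\rangle$. Hence $\langle Fq,x^*-q\rangle\le0$, and $x^*\in\Omega$ by Lemma 2.3.

Now take $q=x^*$ in (3.11) and subtract $T_j\langle Fx^*,\hat x_j-x^*\rangle$, which tends to zero. Together with (3.9), this shows that

$$\sum_{n\in I_j'}\alpha_n\big[\langle Fx_n-Fx^*,x_n-x^*\rangle+\|x_n-m_n\|^2\big]\to0.$$

Choose $n_j'\in I_j'$ at which the bracket tends to zero. By (3.10), $x_{n_j'}\rightharpoonup x^*$, and so $\langle Fx_{n_j'},x_{n_j'}-x^*\rangle\to0$. Property $(S_+)$ gives $x_{n_j'}\to x^*$. Thus $E_{n_j'}(x^*)\to0$, and (3.8) at $x^*$ gives $E_{l_j}(x^*)\to0$.

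*Case B: $\kappa=0$ and $h$ is nonexpansive.* Here $\|Fx-Fp\|^2\le2\langle Fx-Fp,x-p\rangle$. So $Fx_{n_j}\to Fp$, and $Fx^*=Fp$ by Lemma 2.1. The last term of $\phi_{n_j}(p)$ gives $\langle Fp,x^*-p\rangle\le0$. Hence, for $q\in\Gamma$,

$$\langle Fx^*,q-x^*\rangle=\langle Fp,q-p\rangle+\langle Fp,p-x^*\rangle\ge0.$$

Thus $x^*\in\Omega$. Moreover $\langle Fx_{n_j},x_{n_j}-x^*\rangle\to0$. Property $(S_+)$ gives $E_{n_j}(x^*)\to0$, and (3.8) completes the proof of the Claim.

**Step 5. Proof of (i).** The set $\Omega$ is weakly compact. If $p_j\in\Omega$ and $p_j\rightharpoonup p$, then $p\in\Omega$ and $\langle Fp_j,p_j-p\rangle\le0$, so $p_j\to p$. Thus $\Omega$ is compact.

Let $V_n=\min_{p\in\Omega}E_n(p)$ and $\ell=\limsup V_n$. Choose blocks $[k_j,l_j)$ with $k_j\to\infty$ and $V_{l_j}\to\ell$. Along a subsequence, minimizers defining $V_{k_j}$ converge to some $p\in\Omega$. Then

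$$E_{k_j}(p)=V_{k_j}+o(1)\le\ell+o(1)\le E_{l_j}(p)+o(1),$$

so the blocks stall at $p$. By (3.9) there are $n_j\in[k_j,l_j)$ with $\phi_{n_j}(p)\to0$, and we may assume that $x_{n_j}\rightharpoonup x^*$. The Claim gives $V_{l_j}\le E_{l_j}(x^*)\to0$. Hence $\ell=0$, which proves (i).

**Step 6. Proof of (ii).** We first show that $\delta_n(\bar x)=o(\varepsilon_n)$. If $F\bar x=0$, then $\delta_n(\bar x)=M\alpha_n$ and (C3) applies. Under a Hölder error bound, (1.2) and (3.3) give

$$\langle F\bar x,\bar x-x_n\rangle\le\|F\bar x\|\operatorname{dist}(x_n,\Gamma)=O\big(d_n^{1/2}+d_n^{\theta/2}\big).$$

By (3.7), $\delta_n(\bar x)=O(\alpha_n^{\theta/2})$, and (C3) applies again.

Put $W_n=E_n(\bar x)+M\sum_{k\ge n}e_k$. Then (3.6) reads $W_{n+1}\le W_n-\alpha_n\varepsilon_n\chi_n$, where

$$\chi_n=\frac{2\phi_n(\bar x)-\delta_n(\bar x)}{\varepsilon_n}+2\langle x_n,x_n-\bar x\rangle.$$

Split the indices into consecutive blocks $I_j=[k_j,k_{j+1})$ and let $\tau_j=\sum_{n\in I_j}\alpha_n\varepsilon_n$. Then $\tau_j\to0$ and $\sum_j\tau_j=\infty$. We show that for each $\omega>0$ there is $\nu>0$ such that

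$$W_{k_{j+1}}\le\max\{\omega,\,W_{k_j}-\nu\tau_j\}\quad\text{for all large }j.\tag{3.12}$$

Suppose not. Then, along a subsequence, $W_{k_{j+1}}>\omega$ and $W_{k_j}-W_{k_{j+1}}<\nu_j\tau_j$ with $\nu_j\to0$. These blocks stall at $\bar x$, and each contains an index $n_j$ with $\chi_{n_j}\le\nu_j$. It follows that

$$\phi_{n_j}(\bar x)\to0,\qquad\limsup_j\langle x_{n_j},x_{n_j}-\bar x\rangle\le0.$$

We may assume that $x_{n_j}\rightharpoonup x^*$. By the Claim, $x^*\in\Omega$. Since $\bar x=P_\Omega0$,

$$\limsup_j\|x_{n_j}-\bar x\|^2\le-\langle\bar x,x^*-\bar x\rangle\le0.$$

Hence $E_{n_j}(\bar x)\to0$, and (3.8) gives $W_{k_{j+1}}\to0$ along the subsequence. This contradiction proves (3.12).

As $\sum_j\tau_j=\infty$, (3.12) forces $W_{k_j}\le\omega$ for all large $j$. So $W_{k_j}\to0$, and (3.8) gives $E_n(\bar x)\to0$.

**Step 7. Proof of (iii).** If $h(\bar x)=\bar x$, apply (ii). Otherwise, every $x\in\Omega$ satisfies

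$$0\le\langle F\bar x,x-\bar x\rangle\le\langle Fx,x-\bar x\rangle\le0.$$

By (V1), $\Omega=\{\bar x\}$. By (V2), part (i) applies. ∎

We turn to the converse. Let $f$ be an unknown continuous convex function. A *deterministic method* produces, for $n=1,2,\dots$, an estimate $x_n$ and a query $q_n$, both arbitrary functions of the earlier answers. The answer to a query $q$ is the pair $(\operatorname{prox}_fq,\ f(\operatorname{prox}_fq))$. The method may know $h$ and $C$ completely, and its memory and computing power are unlimited.

**Theorem 3.3.** *Let $\dim\mathcal H\ge3$ and let $h$ satisfy (A2). The following are equivalent.*

*(a) The mapping $h$ is admissible.*

*(b) For all data satisfying (A1) with $C$ bounded, the scheme (3.1) with $\kappa=1$ and (C1)–(C3) converges strongly to a point of $\Omega$.*

*(c) For every closed ball $C$ there is a deterministic method with the following property. For every continuous convex $f$ with $\emptyset\ne\operatorname{argmin}f\subset C$, its estimates converge strongly to a solution of (1.2) with $\Gamma=\operatorname{argmin}f$.*

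*Proof.* Theorem 3.2(iii) shows that (a) implies (b). To get (c) from (b), take $A=B=0$, $N=1$, $\xi_n=0$ and $S_1=\operatorname{prox}_f$, which is $(-1)$-demimetric.

Suppose now that (V1) or (V2) fails at a point $y$ with $Fy\ne0$. We show that (c) fails for $C=y+\mathbb B$. After a translation and a positive rescaling of $F$, we may assume that $y=0$ and that $g=F0$ is a unit vector. Fix $r\in(0,\frac12]$ so small that $\|Fx-g\|\le0.01$ for $\|x\|\le2r$. We may decrease $r$ in Step 1.

**Step 1. A degenerate set.** We construct a closed convex set $D$ with $0\in D\subset g^\perp\cap r\mathbb B$, and points $a_k$ with $\|a_k\|=r$, such that

$$\operatorname{dist}(a_k,D)\to0,\qquad\sup_{w\in D}|\langle Fa_k,a_k-w\rangle|\to0,\tag{3.13}$$

and

$$q+\mathbb R_+(q-D)\ \text{ has empty interior for every }q\in\mathcal H.\tag{3.14}$$

Suppose first that (V1) fails, so that $\langle g,x\rangle=\langle Fx,x\rangle=0$ for some $x\ne0$. Monotonicity gives $\langle F(sx),x\rangle=0$ for $0\le s\le1$. Take $r\le\|x\|$, $a_k=rx/\|x\|$ and $D=[0,a_1]$. Then (3.13) holds. The set in (3.14) lies in a plane, so it has empty interior.

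Suppose next that (V2) fails. Then $\mathcal H$ is infinite-dimensional. For small $r$ there are $s_k\rightharpoonup0$ with $\|s_k\|\ge r$ and $\limsup\langle Fs_k,s_k\rangle\le0$. Put $a_k=rs_k/\|s_k\|$, so that $a_k\rightharpoonup0$. Since

$$\langle g,a_k\rangle\le\langle Fa_k,a_k\rangle\le\frac r{\|s_k\|}\langle Fs_k,s_k\rangle,$$

we have $\langle Fa_k,a_k\rangle\to0$. By monotonicity, any weak cluster point $g'$ of the bounded sequence $(Fa_k)$ satisfies $\langle g'-Fw,-w\rangle\ge0$ for all $w$. Maximality gives $g'=g$. Hence $Fa_k\rightharpoonup g$.

Let $a_k'=a_k-\langle g,a_k\rangle g$. Then $a_k'\perp g$, $a_k'\rightharpoonup0$ and $a_k-a_k'\to0$. By induction, choose a subsequence, again indexed by $k$, and orthonormal vectors $b_k\perp a_1',\dots,a_k'$ such that

$$|\langle Fa_k,a_l'\rangle|\le\frac1k\quad(l\ne k),\qquad\sum_{i<k}\langle a_k',b_i\rangle^2\le\frac1k.$$

Each stage imposes finitely many conditions, and these can be met because $Fa_k\rightharpoonup g$ and $a_k'\rightharpoonup0$.

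Let $D$ be the closed convex hull of $0$ and the $a_k'$. Since also $\langle Fa_k,a_k'\rangle\to0$, (3.13) holds. Let $Y$ be the closed span of the $b_k$. Then $P_Ya_k'\to0$, so $P_YD$ is relatively compact. The projection onto $Y$ of the set in (3.14) is therefore covered by countably many compact sets. By Baire's theorem it has empty interior in $Y$. As $P_Y:\mathcal H\to Y$ is open, (3.14) follows.

**Step 2. One added point locates all solutions.** Write $K(z)=\operatorname{conv}(D\cup\{z\})$, a weakly compact set. Call $(a,\delta)$ a *good pair* if $a\in\{0,a_1,a_2,\dots\}$, $0<\delta\le0.01r$, $\operatorname{dist}(a,D)\le\delta$, and

$$\langle Fa,a-w\rangle\le0.01\delta\quad\text{for all }w\in D.$$

For each $\delta\in(0,0.01r]$, the pair $(0,\delta)$ is good, and so is $(a_k,\delta)$ for large $k$.

Let $U(a,\delta)$ be the open ball with center $a-\delta g$ and radius $0.01\delta$. It lies in $D+3\delta\mathbb B$. We show that

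$$z\in\overline{U(a,\delta)}\ \text{ and }\ u\text{ solves (1.2) on }K(z)\quad\Longrightarrow\quad\|u-a\|<r/5.\tag{3.15}$$

For $\|x\|\le2r$ we have $|\langle Fx,a-z\rangle-\delta|\le0.03\delta$. Write $u=(1-t)w+tz$ with $w\in D$ and $t\in[0,1]$. Since $\langle Fu,z-u\rangle\ge0$ and $F$ is monotone,

$$0.97\delta\le\langle Fu,a-z\rangle\le\langle Fu,a-u\rangle\le\langle Fa,a-u\rangle\le0.01\delta+1.03t\delta.$$

Thus $t>0.93$, and $\|u-a\|\le0.14r+1.01\delta<r/5$.

**Step 3. The answers.** Fix a deterministic method. Start with $z_0=0$, $r_0=r$, $L_0=D+r\mathbb B\subset C$ and $f_0=0$. The construction runs in phases, each with its own good pair $(a,\delta)$. Odd phases use $a=0$, and even phases use one of the $a_k$.

Suppose that the method has produced $x_n$ and $q_n$.

- If $n=1$, or if $\|x_n-a\|\le r/4$ for the current $a$, start the next phase with a good pair satisfying $3\delta\le r_{n-1}/2$. Choose $z_n$ in the new ball $U(a,\delta)$.
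- Otherwise keep the pair, and choose $z_n\in U(a,\delta)$ with $\|z_n-z_{n-1}\|<r_{n-1}/2$.

In both cases $z_n$ ranges over a nonempty open set. If $q_n\in K(z)\setminus D$, then $z\in q_n+\mathbb R_+(q_n-D)$. By (3.14) we can therefore choose $z_n$, and then $r_n\in(0,r_{n-1}/2]$, so that

$$q_n\in D\quad\text{or}\quad q_n\notin L_n:=K(z_n)+r_n\mathbb B.$$

Since $K(z_n)\subset K(z_{n-1})+\frac12r_{n-1}\mathbb B$, the closed convex sets $L_n$ decrease. They all contain $D$.

Choose $\lambda_n\in(0,1]$ such that

$$\lambda_n\operatorname{dist}(p_k,D)^2\le f_k(p_k)\qquad(1\le k<n).\tag{3.16}$$

Define

$$f_n=\max\{f_{n-1},\ \lambda_n\operatorname{dist}(\cdot,L_n)^2\},\qquad p_n=\operatorname{prox}_{f_n}q_n,$$

and return the answer $(p_n,f_n(p_n))$.

The choice (3.16) is possible because, at every step, either $p_n\in D$ or $f_n(p_n)>0$. Indeed, if $q_n\in D$, then $p_n=q_n$. Otherwise $q_n\notin L_n$. Since $0\le f_n\le\operatorname{dist}(\cdot,L_n)^2$, we have $\partial f_n=\{0\}$ on $L_n$. So $p_n\in L_n$ would force $q_n=p_n\in L_n$. Hence $p_n\notin L_n$ and $f_n(p_n)>0$.

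**Step 4. The method fails.** The function $f=\sup_nf_n$ is convex and satisfies $0\le f\le\operatorname{dist}(\cdot,D)^2$, so it is continuous. Moreover,

$$D\subset\operatorname{argmin}f=\bigcap_nL_n\subset C.$$

By (3.16), $f(p_k)=f_k(p_k)$. Since $f\ge f_k$, it follows that $p_k=\operatorname{prox}_fq_k$. Thus the run constructed in Step 3 is the run of the method on $f$.

If there are infinitely many phases, then $\|x_n\|\le r/4$ infinitely often and $\|x_n\|\ge3r/4$ infinitely often. So $(x_n)$ does not converge strongly.

Otherwise, let $(a,\delta)$ be the last pair. Then $z_n$ converges to some $z\in\overline{U(a,\delta)}$. The decreasing sets $L_n$ converge to $K(z)$ in the Hausdorff metric, so $\operatorname{argmin}f=K(z)$. By (3.15), every solution lies within $r/5$ of $a$. But $\|x_n-a\|>r/4$ for all large $n$.

In either case (c) fails. ∎

## 4. Applications

In this section $\mathcal H=\mathbb R^d$, the set $C$ is bounded, (A1) holds, and $\kappa=1$.

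**Nested monotone variational inequalities.** Let $F$ be the operator of a monotone game, for example $(\nabla_s\Phi,-\nabla_t\Phi)$ for a convex–concave $C^1$ function $\Phi(s,t)$. Such operators need not be paramonotone. The next result concerns the iterates themselves and needs no error bound.

**Theorem 4.4.** *Let $F:\mathbb R^d\to\mathbb R^d$ be continuous and monotone. Under (C1) and (C2), the scheme (3.1) with $h=Id-F$ satisfies $\operatorname{dist}(x_n,\Omega)\to0$. For Lebesgue-almost every $b\in\mathbb R^d$, problem (1.2) for $F-b$ has a unique solution, and the scheme with $h=Id-F+b$ converges to it.*

*Proof.* Assumption (A2) and property $(S_+)$ are automatic here, so Theorem 3.2(i) applies. The solution set for $F-b$ is $(F+N_\Gamma)^{-1}(b)$, where $N_\Gamma$ is the normal cone, and it is nonempty. A monotone operator on $\mathbb R^d$ is multivalued only on a null set [26]. ∎

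**Convex bilevel minimization.** Let $\varphi:\mathbb R^d\to\mathbb R$ be convex and differentiable, and let $h=Id-\nabla\varphi$. Then $\Omega$ is the set of minimizers of $\varphi$ on $\Gamma$.

**Theorem 4.5.** *Suppose that every nondegenerate segment on which $\varphi$ is constant lies in $\operatorname{argmin}_{\mathbb R^d}\varphi$. Then, under (C1)–(C3), the scheme (3.1) converges to the least-norm minimizer of $\varphi$ on $\Gamma$.*

*If this condition fails and $d\ge3$, there is a ball $C$ with the following property. No deterministic method using values and gradients of $\psi$ converges to a minimizer of $\varphi$ on $\operatorname{argmin}\psi$ for all convex $\psi$ with $1$-Lipschitz gradient and $\emptyset\neq\operatorname{argmin}\psi\subset C$.*

*Proof.* The two equalities in (V1) hold exactly when $\varphi$ is constant on $[y,x]$. So the stated condition is admissibility of $h$, and the first assertion is Theorem 3.2(iii).

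For the second, let $\psi$ be the Moreau envelope of $f$. It has the same minimizers as $f$ and a $1$-Lipschitz gradient. With $p=\operatorname{prox}_fq$, we have $\nabla\psi(q)=q-p$ and $\psi(q)=f(p)+\frac12\|q-p\|^2$. A method of the stated kind for every ball would therefore give (c) of Theorem 3.3, a contradiction. ∎

## 5. Examples

The first example shows that the running mean cannot be dropped from Theorem 3.2(i), even when the Tikhonov term is kept.

**Example 5.1.** Let $\mathcal H=\mathbb C\times\mathbb R$, $C=2\mathbb B$, $A=B=0$ and $N=1$. Take

$$F(\zeta,s)=(i\zeta,1),\qquad\Gamma=\{(\zeta,0):|\zeta|\le1\}.$$

Testing (1.2) at $(\zeta,0)$ with $q=(-i\zeta,0)$ shows that $\Omega=\{0\}$.

Let $\xi_n=0$, $\beta_n=\gamma_n=1$, $\alpha_n=1/(n+n_0)$ and $t_n=1/\log(n+n_0)$. Take either $\varepsilon_n=0$ for all $n$ or $\varepsilon_n=t_n$ for all $n$. Put

$$x_n=(\zeta_n,-\sqrt{t_n}),\qquad\zeta_1=1,\quad\zeta_{n+1}=e^{-i\alpha_n}\zeta_n.$$

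Define $Sx_n=x_{n+1}+\alpha_n(Fx_n+\varepsilon_nx_n)$, and let $S=P_\Gamma$ at all other points. Then $Sx_n-x_n=\alpha_n\big(O(t_n),\,1+O(t_n)\big)$. For large $n_0$, all $n$ and all $p\in\Gamma$, it follows that

$$\langle Sx_n-x_n,p-x_n\rangle=\alpha_n\big(\sqrt{t_n}+O(t_n)\big)\ge\|Sx_n-x_n\|^2>0.$$

So $S$ is $(-1)$-demimetric and $Fix(S)=\Gamma$. Since $Sx_n\neq x_n$ and $\operatorname{dist}(x_n,\Gamma)\to0$, the operator $Id-S$ is demiclosed at the origin.

By construction, $(x_n)$ is generated by (3.1) with $\kappa=0$, and $\|x_n\|\ge1$ for all $n$. With $\kappa=1$ and the same data, the iterates converge to $0$ by Theorem 3.2(i).

**Example 5.2.** A nonzero translation of $\mathbb R^3$ is nonexpansive and violates (V1).

On $\ell^2$, the linear mapping $h(x)=((1-1/k)x_k)_{k\ge1}$ satisfies $\|h(x)-h(x')\|<\|x-x'\|$ for $x\ne x'$. So (1.2) has exactly one solution on every nonempty bounded closed convex set. Adding the unit coordinate vectors to any $y\neq0$ shows that (V2) fails at $y$.

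By Theorem 3.3, neither mapping can replace the contraction in Theorem 1.1, whichever deterministic method is used. On the other hand, every $h$ satisfying (A2) for which $Id-h$ is strictly monotone with property $(S_+)$ everywhere is admissible. So is $h=Id$.

**Conclusion.** For bounded constraints in dimension at least three, one explicit scheme converges strongly for every mapping $h$ satisfying (A2) that any deterministic method can handle. It stores one more vector than the scheme of [1], adds one projection onto $C$, and uses the same evaluations of the other operators. We have not obtained convergence rates. The lower bound does not cover randomized methods or dimension two.
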